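# Faster than Root-n Estimation of Contextual Effects on a Deterministic Frontier by One-Stage DEA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares formulation of data envelopment analysis (DEA) allows a production frontier and the effects of contextual variables to be estimated in one quadratic program. We derive the statistical theory of this estimator. The model has $m$ inputs, one output, no noise, and an inefficiency density that is positive at zero. Contextual variables shift output linearly and are independent of inefficiency given the inputs.

Under regularity conditions, the optimal rate for the contextual effects is $n^{-(m+4)/(2m+4)}$, which is faster than $n^{-1/2}$ for every $m$. For a strongly concave frontier with marginal products bounded away from zero, one-stage DEA attains this rate if the mean of the contextual variables given the inputs is constant, or if that mean is smooth and $m\le4$. When the mean is sufficiently smooth, a centered version attains the rate for every $m$ and every bounded monotone concave frontier. The centered estimator is asymptotically normal, and its standard errors can be computed from DEA solutions.

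*Subject classifications:* frontier estimation; contextual variables; semiparametric inference; minimax rates.

## 1. Introduction

Applications of data envelopment analysis (DEA) often seek to measure how ownership, regulation, or management practice affects output. The usual method regresses DEA scores on such contextual variables in a second stage. Banker and Natarajan (2008) give conditions under which this is consistent, and Simar and Wilson (2007) develop bootstrap inference in a different model.

The obstacle to inference is that DEA with $m$ inputs and one output has an error of order $n^{-2/(m+2)}$ (Kneip et al. 1998), much of it bias. Kneip et al. (2015) show that this bias invalidates conventional second-stage inference unless the dimension is small. The regression rate $n^{-1/2}$ has therefore served as the natural target.

Kuosmanen and Johnson (2010) showed that DEA is concave least squares with a sign constraint on the residuals. Two developments they hoped would follow were a single-stage treatment of contextual variables and regression-style inference. Johnson and Kuosmanen (2012) introduced the resulting estimator, one-stage DEA, and found that it outperforms the two-stage method in simulations. Johnson and Kuosmanen (2011) study root-$n$ estimation without the sign constraint. We know of no convergence rate, limit distribution, or optimality result for the sign-constrained estimator.

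This paper shows that, in the deterministic model, root-$n$ is not the limit. Put

$$h=n^{-1/(m+2)},\qquad r_n=h/\sqrt n=n^{-(m+4)/(2m+4)}.$$

Under the assumptions of §2, we obtain the following results.

1. For strongly concave frontiers with marginal products bounded away from zero, one-stage DEA has error $O_p(r_n)$ plus a term caused by dependence between inputs and context. If this dependence is smooth, the extra term is the *square* of the DEA error.
2. When the extra term is negligible, the estimator is asymptotically normal. Its standard errors require no bootstrap, density estimate, or choice of bandwidth.
3. If the dependence is smooth enough, a centered version has rate $r_n$ and the same normal limit for every $m$ and every bounded monotone concave frontier.
4. No estimator improves on $r_n$, even if the inefficiency distribution is a known exponential or half-normal law.

The closest rate results concern other problems. Parametric frontiers can be estimated at rate $1/n$ (Smith 1994, Knight 2001). The exponent of $r_n$ appears in estimating the volume of a convex body from uniform points (Gayraud 1997, Baldin and Reiß 2016), and Reiß and Selk (2017) obtain analogous rates for integrals of a boundary. Those estimators explicitly correct the bias of a fitted boundary. Here the sampling density is unknown and may be discontinuous in the inputs, and the bias of the frontier is never estimated.

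Section 2 gives the model and the estimator. Section 3 treats rates and inference, §4 the centered estimator, and §5 optimality. Section 6 concludes. Proofs are in the Appendix.

## 2. Model and Estimator

### 2.1. Assumptions

We observe $n$ independent, identically distributed triples $(x_i,z_i,y_i)$ with

$$y_i=f(x_i)+\delta'z_i-u_i,\qquad u_i\ge0. \tag{1}$$

The inputs $x_i$ lie in $\Omega=[0,1]^m$. The contextual vector $z_i$ has fixed dimension and may be discrete. Write $\pi(x)=E(z\mid x)$ and $\Gamma(x)=\operatorname{Cov}(z\mid x)$.

For $0<\alpha\le1$, let $\|\pi\|_\alpha$ be the Hölder seminorm of order $\alpha$. For $1<\alpha\le2$, let $\|\pi\|_\alpha=\sup|\nabla\pi|+\|\nabla\pi\|_{\alpha-1}$. Both vanish when $\pi$ is constant. Fix $\alpha\in(0,2]$ and $C_0\ge1$.

* **A1.** The density of $x$ lies between $1/C_0$ and $C_0$ on $\Omega$.
* **A2.** Given $x$, inefficiency has a density $q(\cdot\mid x)$ on $[0,\infty)$ whose Lipschitz constant and total variation are at most $C_0$. Also $q(0\mid x)\ge1/C_0$ and $E(e^{u/C_0}\mid x)\le C_0$.
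* **A3.** Given $x$, the variables $z$ and $u$ are independent. Also $|z|\le C_0$, $\Gamma(x)\succeq I/C_0$, and $\|\pi\|_\alpha\le C_0$.

Thus both inefficiency and context may depend on the inputs. Let $Q(x)=\sum_{k=1}^m(2x^{(k)}-(x^{(k)})^2/2)$, where $x^{(k)}$ is the $k$th input. We use two conditions on the frontier.

* **F.** The function $f$ is nondecreasing and concave, and $|f|\le C_0$.
* **F+.** In addition, $f-Q/C_0$ is nondecreasing and concave.

Neither condition requires differentiability. If $y$ is log output, every Cobb–Douglas frontier with positive exponents on a box of positive inputs satisfies F+ after rescaling.

The distribution may change with $n$ while $\alpha$ and $C_0$ stay fixed. Our upper bounds and normal approximations in §3 are therefore uniform over the stated classes.

### 2.2. One-Stage DEA

The estimator $\hat\delta$ is the $d$ component of any solution of

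$$\min_{a,\beta,d,\varepsilon}\left\{\frac12\sum_i\varepsilon_i^2\ \middle|\ \begin{array}{l}y_i=a_i+\beta_i'x_i+d'z_i+\varepsilon_i,\quad \varepsilon_i\le0,\quad\beta_i\ge0\quad\forall i;\\ a_i+\beta_i'x_i\le a_j+\beta_j'x_i\quad\forall i,j\end{array}\right\}. \tag{2}$$

For fixed $d$, Theorem 3.1 of Kuosmanen and Johnson (2010) identifies the optimal $-\varepsilon_i$ with the DEA inefficiency

$$e_i(d)=\max\Big\{\sum_j\lambda_j(y_j-d'z_j):\ \sum_j\lambda_jx_j\le x_i,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\}-(y_i-d'z_i). \tag{3}$$

Hence $\hat\delta$ minimizes the convex function $\Phi(d)=\frac12\sum_ie_i(d)^2$. We write $\lambda_{ij}(d)$ for optimal weights in (3).

## 3. Rate of Convergence and Inference

**Theorem 3.1.** *Under A1–A3 and F+,*

$$\hat\delta-\delta=O_p\big(r_n+\|\pi\|_\alpha h^{2+\alpha}\big).$$

*In particular, the error is $O_p(r_n)$ if $\pi$ is constant or if $\alpha\ge m/2$.*

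The mechanism is as follows. The first-order condition of (2) matches the context of inefficient firms to that of their benchmarks. At the true $\delta$, the choice of benchmarks does not depend on $z$ given the inputs, however biased the fitted frontier may be. There are about $h^{-m}$ benchmarks, so their average context fluctuates by $h^{m/2}$. Changing $d$ by only $h^2$ replaces a fixed share of them. The resulting precision is $h^{2+m/2}=r_n$.

For inference, group the terms of the first-order condition by benchmark:

$$T_j=\sum_ie_i(\hat\delta)\lambda_{ij}(\hat\delta)(z_i-z_j),\qquad\hat V=\sum_jT_jT_j'.$$

With $\iota_a$ the $a$th unit vector, estimate the curvature of the objective by

$$\hat H_{ab}=r_n^{-2}\big[\Phi(\hat\delta+r_n\iota_a+r_n\iota_b)-\Phi(\hat\delta+r_n\iota_a)-\Phi(\hat\delta+r_n\iota_b)+\Phi(\hat\delta)\big].$$

**Theorem 3.2.** *Assume A1–A3, F+, and $\|\pi\|_\alpha h^\alpha=o(h^{m/2})$. The last condition holds if $\pi$ is constant or if $\alpha>m/2$. Then $\hat C=\hat H^{-1}\hat V\hat H^{-1}$ is defined and positive definite with probability tending to one, $\hat C=O_p(r_n^2)$, and*

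$$\hat C^{-1/2}(\hat\delta-\delta)\xrightarrow{d}N(0,I).$$

Ordinary $t$ tests and Wald tests therefore apply. The limit is normal, unlike that of parametric frontier estimators, because the number of benchmarks grows and none dominates.

The second term in Theorem 3.1 cannot be dropped.

**Proposition 3.3.** *Assume A1–A3 and F+, with $m\ge5$, scalar $z$, and $\pi=Q$. Then the error has exact order $h^4=n^{-4/(m+2)}$: both $|\hat\delta-\delta|/h^4$ and its reciprocal are $O_p(1)$.*

## 4. Centered One-Stage DEA

We now remove both condition F+ and the restriction on $m$. The method borrows the idea of centering the regressors from Robinson (1988). Split the sample into halves.

*Step 1.* On the first half, solve (2) with outputs $y_i+Q(x_i)$ to obtain $\tilde\delta$. Also compute an estimate $\hat\pi$ of $\pi$.

*Step 2.* On the second half, solve (2) with the transformed data

$$y_i^*=y_i+Q(x_i)-\tilde\delta'\hat\pi(x_i),\qquad z_i^*=z_i-\hat\pi(x_i).$$

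Call the result $\hat\delta^*$, and compute $\hat C^*$ from these data as in §3.

**Theorem 4.1.** *Assume F and A1–A3 with $\alpha=2$. Suppose that $\sup|\hat\pi|+\|\hat\pi\|_2=O_p(1)$ and $\|\hat\pi-\pi\|_2=o_p(h^{m/2-2})$. Then, for every $m$,*

$$\hat\delta^*-\delta=O_p(r_n),\qquad(\hat C^*)^{-1/2}(\hat\delta^*-\delta)\xrightarrow{d}N(0,I).$$

For $m\le3$ one can take $\hat\pi=0$. For any $m$, an error $\|\hat\pi-\pi\|_2=O_p(n^{-1/2})$ is small enough, as in a correctly specified linear or logit model. A parametric model is not necessary.

**Corollary to Theorem 4.1.** *If $m\ge4$ and $\pi$ lies in a fixed Hölder ball of order $\nu>(m^2+8)/12$, a suitable nonparametric $\hat\pi$ exists.*

This smoothness requirement concerns only the regression of $z$ on $x$. The frontier may have kinks, flat pieces, or constant returns to scale.

## 5. Optimality

**Theorem 5.1.** *Fix a distribution of $(x,z,u)$ satisfying A1–A3 with $\alpha=2$ and $|\partial_u\log q(u\mid x)|\le C_0(1+u)$ for all $u\ge0$. Fix $f_0$ satisfying F+, a vector $\delta_0$, and $\gamma>0$. There is $c>0$ with the following property. For all large $n$ and every estimator $\bar\delta$, some monotone concave $f$ and some $\delta$ satisfy*

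$$\sup|f-f_0|+\|f-f_0\|_2\le\gamma,\qquad|\delta-\delta_0|\le2cr_n,\qquad P_{f,\delta}(|\bar\delta-\delta|\ge cr_n)\ge\tfrac14.$$

The estimator may use the true distribution of $(x,z,u)$. The condition on $q$ covers exponential, half-normal, and truncated normal inefficiency. Table 1 compares the rates.

**Table 1.** Exponents $b$ in the rate $n^{-b}$, for smooth $\pi$.

| Number of inputs | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| DEA estimate of the frontier | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 | 1/5 |
| OLS for $\delta$ with $f$ known | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| One-stage DEA under F+, worst case | 5/6 | 3/4 | 7/10 | 2/3 | 4/7 | 2/5 |
| Centered one-stage DEA (optimal) | 5/6 | 3/4 | 7/10 | 2/3 | 9/14 | 3/5 |

## 6. Conclusions

In the deterministic model (1), the least-squares form of DEA leads to rate-optimal estimates of contextual effects and to conventional inference. When $\pi$ is smooth enough, the centered estimator converges faster than ordinary least squares would with the frontier known, for any fixed number of inputs.

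The results are asymptotic, and the gain over root-$n$ shrinks as $m$ grows. They do not cover stochastic noise or contextual variables that alter the distribution of inefficiency. We have not shown that the asymptotic variance, or the smoothness required of $\pi$, is the smallest possible.

## Appendix. Proofs

### A.1. Preliminaries

In A.1–A.5 we assume A1–A3 and F+. Subtracting $\delta'z_i$ from the outputs, we take $\delta=0$. Constants in $\lesssim$ do not depend on $n$. Note that $nh^m=h^{-2}$.

Let $X$ denote all inputs. Write $f_j=f(x_j)$, $\pi_j=\pi(x_j)$, $\zeta_j=z_j-\pi_j$, and $e_i=e_i(0)$. Bernstein's inequality on a grid of side $h$ shows that, with probability tending to one,

$$\sum_{k:|x_k-x|\le r}(1+u_k)\lesssim nr^m\quad\text{for all }x\text{ and all }r\ge h. \tag{4}$$

*Program $i$* is the maximization in (3) with firm $i$ excluded. Its value $g_i(y)$ is convex and 1-Lipschitz in the sup norm, and it commutes with adding a constant to all outputs. Moreover,

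$$e_i(s)=\big(g_i(y-s'z)-y_i+s'z_i\big)_+. \tag{5}$$

Feasibility depends only on $X$. For an infeasible program, $e_i(\cdot)\equiv0$, and we set all weights, derivatives, and differences of values to zero.

Given $X$, the vector $y$ has a density. A feasible program therefore almost surely has a unique solution $(\lambda_{ij})_j$ at $y$, with at most $m+1$ positive weights. These agree with the weights in (3) when $e_i>0$.

Let $G_{ij}(v)$ be the value of program $i$ when the $j$th output is set to $v$. Its right derivative $G_{ij}'(v)$ is nondecreasing and equals the weight of $j$ in some optimal solution. A *perturbation* changes each output by at most $h^2$.

### A.2. Benchmarks Are Local

At an interior point $x$ where $f$ is differentiable, put $\Delta(v)=f(x)+\nabla f(x)'v-f(x+v)$, with $\Delta(v)=\infty$ if $x+v\notin\Omega$. Define the symmetric convex set

$$M_t(x)=\{v:\Delta(v)\le t,\ \Delta(-v)\le t\}.$$

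These sets are analogues of the Macbeath regions used for random polytopes by Bárány and Larman (1988). The polarity argument below is similar in spirit to that of Arya et al. (2022).

**Lemma A.1.** *For $t,b\in(0,1]$,*

$$\operatorname{vol}\{x:\operatorname{vol}M_t(x)\le bt^{m/2}\}\lesssim b\log^m(e/b).$$

*Proof.* Let $K(x)=\{p:f(\tilde x)\le f(x)+p'(\tilde x-x)+t\ \ \forall\tilde x\in\Omega\}$.

If $\Delta(v)>t$, separation gives a vector $a$ with $a'v\ge t\ge a'w$ whenever $\Delta(w)\le t$. By convexity, $a'w\le t+\Delta(w)$ for all $w$. Hence both $\nabla f(x)$ and $\nabla f(x)-a$ lie in $K(x)$.

It follows that $M_t(x)$ contains every $v$ with $\sup_{p,\tilde p\in K(x)}(p-\tilde p)'v<t$. John's theorem places $K(x)$ inside an ellipsoid of comparable volume. Taking its polar gives

$$\operatorname{vol}M_t(x)\cdot\operatorname{vol}K(x)\gtrsim t^m.$$

Cover $[b,1-b]^m$ by $O(\log^m(e/b))$ products of dyadic intervals, each interval no longer than its distance from $\{0,1\}$. For one such box $B$, the integral $\int_Bdx/\operatorname{vol}M_t(x)$ is invariant under rescaling the coordinates. Rescale $B$ to the unit cube. The domain then contains a unit neighborhood of $B$, so the sets $K(x)$, $x\in B$, are uniformly bounded.

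If $p\in K(x)$ and $\tilde p\in K(\tilde x)$, then $(p-\tilde p)'(x-\tilde x)\le2t$. For a fixed value of $x-p$, the point $x$ is therefore confined to a set of diameter $\sqrt{2t}$. Fubini's theorem gives $\int_B\operatorname{vol}K(x)\,dx\lesssim t^{m/2}$, and hence $\int_Bdx/\operatorname{vol}M_t(x)\lesssim t^{-m/2}$.

Apply Markov's inequality on each box. The uncovered volume is at most $2mb$. ∎

Below, $\rho=Ah$ with $A\to\infty$ and $\rho\to0$. The *window program* is program $i$ restricted to firms with $|x_j-x_i|\le\rho$. For either program, let $\bar G_{ij}(u)$ be the supremum of $G'_{ij}(f_j-u+w)$ over $|w|\le h^2$ and over perturbations of the other outputs.

**Lemma A.2.** *There are radii $R_i\in[h,1]\cup\{\infty\}$, determined by $X$ and $(u_j)_{j\ne i}$, with the following properties. Write $\bar R_i=\min(R_i,1)$.*

*(i) $P(R_i>ah)\lesssim a^{-m-3/2}$ for $1\le a\le1/h$. Hence $E\bar R_i^k\lesssim h^k$ for $0<k\le m+1$.*

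*(ii) If $R_i<\infty$, then program $i$ is feasible and $0\le f_i-g_i(y)\le R_i^2$. Under any perturbation, its optimal solutions use only firms with $|x_j-x_i|^2+u_j\le R_i^2$.*

*(iii) Under any perturbation, optimal weights satisfy $|\pi_i-\sum_j\lambda_j\pi_j|\lesssim\|\pi\|_\alpha\bar R_i^\alpha$.*

*(iv) For either program and any $a\ge0$,*

$$E\sum_{j:|x_j-x_i|\ge ah}\bar G_{ij}(0)\lesssim h^{-2}(1+a)^{-3/2}.$$

*For the window program, $E\sum_j\bar G_{ij}(\rho^2)\lesssim h^{-2}A^{-3/2}$.*

*Proof.* Put $\kappa=1/C_0$ and $x=x_i$. For $r\in(0,1]$, let $t=\kappa r^2/64$. By John's theorem, $M_t(x)$ contains a centered parallelotope of comparable volume. Cut it into its $2^m$ orthants $P_\sigma$. Every linear function is nonnegative on at least one $P_\sigma$. Strong concavity gives $|v|^2\le2t/\kappa$ on $M_t(x)$.

*Screening.* For firm $j$, put $d_j^2=|x_j-x|^2+u_j$ and take $r=\min(d_j,1)$. Call $j$ *screened* if, for each $\sigma$, some firm $k\ne i,j$ has

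$$x_k\in\tfrac12(x+x_j+P_\sigma),\qquad u_k\le t.$$

We claim that a screened firm with $d_j\ge a_0h$, where $a_0=8/\sqrt\kappa$, has zero weight under every perturbation.

Suppose it has positive weight. Let $\ell$ be an optimal dual affine function, and put $D=f-\ell$. Then $D(x)\ge-h^2$, and complementary slackness gives $D(x_j)\ge u_j-h^2$. On some $P_\sigma$ we have $D(x+v)\ge-h^2-t$. At the corresponding point $x_k=(x+v+x_j)/2$, strong concavity gives

$$D(x_k)\ge\frac{u_j-t}2-h^2+\frac\kappa8|x+v-x_j|^2\ge\frac{\kappa d_j^2}{16}-h^2-\frac{3t}4>t+h^2.$$

Dual feasibility requires $D(x_k)\le u_k+h^2\le t+h^2$. This contradiction proves the claim.

*Probabilities.* Given $x$ and firm $j$, the probability that $j$ is not screened is at most

$$p(x,r)=2^m\exp\{-cnr^2\operatorname{vol}M_t(x)\},$$

which is nonincreasing in $r$. Let $L=nr^{m+2}\ge1$. Lemma A.1, with $b$ a large multiple of $\log(eL)/L$, yields

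$$\int_\Omega\min\{1,Lp(x,r)\}\,dx\lesssim L^{-1}\log^{m+1}(eL)\lesssim(h/r)^{m+3/2}. \tag{6}$$

Let $R_i$ be the smallest $r\le1$ of the form $2^ka_0h$, $k\ge0$, for which both of the following hold:

* Every firm with $d_j>r$ is screened.
* Each set $x+P_\sigma$, formed at radius $r$, contains a firm $k\ne i$ with $u_k\le t$.

Put $R_i=\infty$ if there is no such $r$.

The expected number of firms with $r<d_j\le2r$ is $O(L)$. At most $n$ firms have $d_j>1$, and $n$ is the value of $L$ at $r=1$. A union bound given $x$, followed by (6) on each dyadic shell, proves (i).

The second condition places $x$ in the convex hull of those $2^m$ firms and gives $g_i(y)\ge f_i-2t$. Together with the claim, this proves (ii).

For (iii), the case $R_i=\infty$ is immediate. Otherwise, put $\bar x=\sum_j\lambda_jx_j\le x$. Condition F+ and (ii) give

$$\kappa\Big(|x-\bar x|+\tfrac12\sum_j\lambda_j|x_j-x|^2\Big)\le f(x)-\sum_j\lambda_jf_j\le R_i^2+2h^2.$$

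Now use the Hölder condition, expanding $\pi$ to first order if $\alpha>1$.

For (iv), apply the claim with $u_j$ replaced by $0$ or $\rho^2$. If $j$ lies in the window, so do its screening firms. By (6), the two expectations are bounded by constant multiples of

$$n\int_{ah}^\infty r^{m-1}\min\{1,(h/r)^{m+3/2}\}\,dr\qquad\text{and}\qquad n\rho^mA^{-m-3/2}.\qquad∎$$

### A.3. Benchmark Loads

Define $W_j=\sum_ie_i\lambda_{ij}$. These loads depend only on the inputs and inefficiencies.

**Lemma A.3.** *(i) Suppose that $c_{ij}=0$ when $|x_i-x_j|>R_i$, and that $\sum_j|c_{ij}|\le(1+u_i)b_i$. Here $b_i$ is uniformly bounded and determined by $X$ and $(u_k)_{k\ne i}$. Then $\sum_j(\sum_i|c_{ij}|)^2$ is $O_p(n/h^2)$. It is $o_p(n/h^2)$ if $\max_iEb_i\to0$.*

*(ii) Both $(h^2/n)\sum_jW_j^2$ and its reciprocal are $O_p(1)$, and $\max_jW_j^2=o_p(n/h^2)$.*

*Proof.* (i) Expand the square. Firms $i$ and $k$ with $R_k\le R_i$ contribute only if $|x_i-x_k|\le2R_i$. On the event (4), the sum is therefore at most a constant times $n\sum_i(1+u_i)b_i\bar R_i^m$. By Hölder's inequality and Lemma A.2(i), this has expectation $\lesssim n^2h^m(\max_iEb_i)^{1/(m+1)}$.

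(ii) The upper bound follows from (i). If $W_j>0$, then firm $j$ lies on a supporting hyperplane of the whole sample, so $e_j=0$. Since $P(e_j=0)\lesssim E\bar R_j^2\lesssim h^2$, only $O_p(nh^2)$ loads are positive.

Also $0\le u_i-e_i$ and $E(u_i-e_i)\to0$. Thus $\sum_jW_j=\sum_ie_i\ge cn$ with probability tending to one. The Cauchy–Schwarz inequality gives the lower bound.

By (4), firms with $R_i\le h^{3/4}$ contribute $O(nh^{3m/4})=o(\sqrt n/h)$ to any one load. For the remaining firms, apply (i) with $b_i=1\{R_i>h^{3/4}\}$. ∎

### A.4. Quadratic Expansion of the Objective

**Lemma A.4.** *Let $\eta\to0$, with $\eta\ge h^{m/2}$ and $\|\pi\|_\alpha h^\alpha=o(\eta)$. Put $N=nh^2\eta^2$, so that $N\ge1$. There are positive semidefinite matrices $H$, depending on the data only through $X$, such that $h^2H/n$ and its inverse are $O_p(1)$. For each fixed $\tau$ and $s=h^2\eta\tau$,*

$$\Phi(s)-\Phi(0)=-s'\sum_jW_j\zeta_j+\tfrac12s'Hs+o_p(N). \tag{7}$$

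*Proof.* Set $\epsilon=C_0|s|=o(h^2)$, $A=\eta^{-1/(m+1)}$, and $\rho=Ah$. Then $\rho\to0$, and

$$\epsilon n\rho^m=O(1/A),\qquad n\epsilon P(R_i>\rho)=O(NA^{-1/2}). \tag{8}$$

*Step 1: Separating the linear term.* Define

$$B_i=g_i(y-s'z)-g_i(y)+\sum_j\lambda_{ij}s'z_j\in[0,2\epsilon].$$

The function $v_+^2/2$ has a Lipschitz derivative, so (5) gives

$$\Phi(s)-\Phi(0)=s'\sum_ie_i\Big(z_i-\sum_j\lambda_{ij}z_j\Big)+\sum_ie_iB_i+O(n\epsilon^2). \tag{9}$$

The remainder is $o(N)$. By Lemma A.2(iii), $\pi$ contributes $O_p(n|s|\|\pi\|_\alpha h^\alpha)=o_p(N)$ to the linear term. Also $s'\sum_ie_i\zeta_i=O_p(|s|\sqrt n)=o_p(N)$. What remains of the linear term is $-s'\sum_jW_j\zeta_j$.

For the rest of this proof, $g_i$, $G_{ij}$, and $\lambda_{ij}$ refer to the window program. Let $B_i^*$ be its version of $B_i$. When $R_i\le\rho$, we have $B_i=B_i^*$ and $0\le u_i-e_i\le\rho^2$. By (8),

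$$\Big|\sum_ie_iB_i-\sum_iu_iB_i^*\Big|\le\rho^2\sum_iB_i^*+o_p(N). \tag{10}$$

*Step 2: The curvature matrix.* Let $\Lambda_{ij}=E[G_{ij}'(f_j)\mid X]$, the expected weight that firm $j$ would receive if it were fully efficient. Define

$$H=\sum_iE(u_i\mid x_i)\sum_{j\ne i}q(0\mid x_j)\Lambda_{ij}\Gamma(x_j).$$

Lemma A.2(iv) gives $H=O_p(n/h^2)$. For fixed $a$ and large $n$, Lemma A.2(ii) gives

$$1\{R_i\le ah\}\le\sum_jG'_{ij}(f_j)1\{u_j\le a^2h^2\}.$$

The two factors in each summand are independent given $X$. Hence $\sum_j\Lambda_{ij}\gtrsim(ah)^{-2}P(R_i\le ah\mid X)$. By Markov's inequality, the average over $i$ of these probabilities exceeds $1/2$ outside an event of probability $O(a^{-m-3/2})$. Since $E(u_i\mid x_i)$, $q(0\mid x_j)$, and $\Gamma(x_j)$ are bounded below, $H^{-1}=O_p(h^2/n)$.

*Step 3: The conditional mean.* Let $\tilde\lambda$ be optimal for the outputs $y-s'\pi$. Then

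$$0\le g_i(y-s'\pi)-g_i(y)+\sum_j\lambda_{ij}s'\pi_j\le\sum_j(\lambda_{ij}-\tilde\lambda_j)s'\pi_j.$$

By Lemma A.2(iii) and (8), these terms have total expectation $o(N)$. Also $E(\sum_j\lambda_{ij}\zeta_j\mid X)=0$. It remains to evaluate $E[g_i(y-s'\pi-s'\zeta)-g_i(y-s'\pi)\mid X]$.

Insert the terms $s'\zeta_j$ one at a time, as in Lindeberg's method. At the $j$th step, let $G$ be the value as a function of the $j$th output. Given $X$, this function is independent of $(u_j,\zeta_j)$. The first-order term has mean zero by A3. The increment therefore has conditional mean $E[\int k_j(v)\,dG'(v)\mid X]$, where

$$k_j(v)=E\Big[(s'\zeta_j)^2\int_0^1(1-\theta)\,q(f_j-s'\pi_j-\theta s'\zeta_j-v\mid x_j)\,d\theta\ \Big|\ x_j\Big]$$

and $q$ is zero at negative arguments. This identity is Taylor's formula for the expectation of $(\cdot-v)_+$, integrated against $dG'(v)$.

Put $k_j^0=\frac12q(0\mid x_j)s'\Gamma(x_j)s$. By A2, the kernel has the following properties:

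* $0\le k_j\lesssim|s|^2$ everywhere, and $k_j=0$ above $f_j+\epsilon$.
* $k_j\le k_j^0+O(|s|^2\rho^2)$ above $f_j-\rho^2$.
* $k_j=k_j^0+O(|s|^2\rho^2)$ on $(f_j-\rho^2,f_j-\epsilon]$.

Thus the increment has conditional mean $k_j^0\Lambda_{ij}+O(|s|^2\xi_{ij})$, where

$$\xi_{ij}=\sum_\pm\big|E[G'(f_j\pm\epsilon)\mid X]-\Lambda_{ij}\big|+E[G'(f_j-\rho^2)\mid X]+\rho^2\Lambda_{ij}.$$

We claim that $\sum_{i,j}\xi_{ij}=o_p(n/h^2)$. Lemma A.2(iv) handles the last two terms. It also bounds the expected contribution to the first term from pairs at distance at least $ah$ by $O(a^{-3/2}n/h^2)$.

For closer pairs, subtract $\pm\epsilon$ from all outputs. Then $G'(f_j\pm\epsilon)$ becomes the function whose expectation defines $\Lambda_{ij}$, evaluated with the other outputs shifted by at most $2\epsilon$. Given $X$, these outputs remain independent, and each shift is independent of that firm's inefficiency. By A2, each law changes by $O(\epsilon)$ in total variation.

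By (4) and (8), their joint law changes by $O(1/A)$. The closer pairs therefore contribute $O(a^mA^{-1}n/h^2)$ with probability tending to one. Letting $n\to\infty$ and then $a\to\infty$ proves the claim.

Since $u_i$ and $B_i^*$ are independent given $X$, we obtain

$$E\Big[\sum_iu_iB_i^*\ \Big|\ X\Big]=\tfrac12s'Hs+o_p(N),\qquad E\Big[\sum_iB_i^*\ \Big|\ X\Big]=O_p(N).$$

*Step 4: Concentration.* Given $X$, the terms $u_iB_i^*$ of two firms more than $2\rho$ apart are independent. Using (4), (8), and $(B_i^*)^2\le2\epsilon B_i^*$,

$$\operatorname{Var}\Big(\sum_iu_iB_i^*\ \Big|\ X\Big)=O_p(n\rho^m\epsilon N)=O_p(N/A)=o_p(N^2).$$

Together with (9) and (10), this proves (7). ∎

### A.5. Proofs for Section 3

Divide (7) by $N$. The left side is convex in $\tau$. By Lemma A.3, $\sum_jW_j\zeta_j=O_p(nh^{m/2})$, so the approximating quadratic has coefficients bounded in probability. Its linear coefficient is $O_p(h^{m/2}/\eta)$.

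On a compact set, a convex function is uniformly close to a Lipschitz function once the two are close on a sufficiently fine finite grid of a neighborhood. This is the argument of Pollard's (1991) convexity lemma. Hence (7) holds uniformly for bounded $\tau$.

Now compare values on a small sphere around the minimizer of the quadratic. Since $(h^2H/n)^{-1}=O_p(1)$, convexity gives

$$\hat\delta=H^{-1}\sum_jW_j\zeta_j+o_p(h^2\eta). \tag{11}$$

**Proof of Theorem 3.1.** By (11), $\hat\delta=o_p(h^2\eta)$ for every $\eta\to0$ such that $\eta/(h^{m/2}+\|\pi\|_\alpha h^\alpha)\to\infty$. Since this ratio may diverge arbitrarily slowly, the stated bound follows. ∎

**Proof of Theorem 3.2.** Take $\eta=h^{m/2}$, and put $V=\sum_jW_j^2\Gamma(x_j)$. Given all inputs and inefficiencies, $H$ and the loads are fixed, while the $\zeta_j$ are independent, centered, and bounded. Lemma A.3(ii) verifies Lindeberg's condition. By (11),

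$$(H^{-1}VH^{-1})^{-1/2}\hat\delta\xrightarrow{d}N(0,I).$$

The uniform version of (7) gives $\hat H-H=o_p(r_n^{-2})=o_p(n/h^2)$. It remains to prove that $\hat V-V=o_p(n/h^2)$.

We first show that the weights are stable. Put $\epsilon=h^{2+m/4}$ and $\omega=h^{2+m/8}$. Let $\tilde\lambda$ solve program $i$ at outputs $\tilde y$ with $\max_k|\tilde y_k-y_k|\le\epsilon$. By convexity and the Lipschitz property,

$$\tilde\lambda_j\ge\frac{g_i(\tilde y)-g_i(\tilde y-\omega\iota_j)}\omega\ge G'_{ij}(y_j-\omega)-\frac{2\epsilon}\omega.$$

Both weight vectors sum to one, and at most $m+1$ of the $\lambda_{ij}$ are positive. Therefore

$$\sum_j|\tilde\lambda_j-\lambda_{ij}|\le2\sum_j\big[G'_{ij}(y_j)-G'_{ij}(y_j-\omega)\big]+\frac{4(m+1)\epsilon}\omega.$$

Integrating over $u_j$ bounds the $j$th bracket by a constant times $\omega G'_{ij}(f_j)$. By Lemma A.2(iv), the right side has expectation $O(h^{m/8})$. It does not depend on $\tilde y$ or on $u_i$.

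With probability tending to one, $C_0|\hat\delta|\le\epsilon$, and then $|e_i(\hat\delta)-e_i|\le2\epsilon$. Apply Lemma A.3(i), with $b_i$ equal to $2\epsilon$ plus the last bound truncated at $2$. Up to errors whose squares sum to $o_p(n/h^2)$, it shows that $T_j$ equals

$$-W_j\zeta_j+\sum_ie_i\lambda_{ij}\zeta_i+\sum_ie_i\lambda_{ij}(\pi_i-\pi_j).$$

The squares of the second terms have total expectation $O(n)$. Those of the third sum to $o_p(n/h^2)$, by Lemma A.3(i) with $b_i$ proportional to $\bar R_i^{\min(\alpha,1)}$.

Finally, the entries of $\sum_jW_j^2\zeta_j\zeta_j'-V$ have conditional mean zero and conditional variance $O(\sum_jW_j^4)=o_p(n^2/h^4)$. ∎

**Proof of Proposition 3.3.** Theorem 3.1 gives the upper bound. For the lower bound, take $h^{m/2}\le\eta=o(h^2)$ and $s=-h^2\eta$. Let $\Psi$ be half the sum of squared DEA residuals for the outputs $y+|s|Q(x)$. Applying Lemma A.4 to the frontier $f+|s|Q$ and the contextual variable $\zeta$ gives

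$$\Phi(s)-\Psi=O_p(nh^2\eta^2)=o_p(nh^4\eta).$$

Adding $|s|Q$ to the outputs reduces $g_i-y_i$ by at least $\frac12|s|\sum_j\tilde\lambda_j|x_j-x_i|^2$, where $\tilde\lambda$ is the new solution. In particular, no residual increases.

Call $i$ *typical* if $R_i\le ah$, $u_i\ge b$, and no other firm has both $|x_j-x_i|\le bh$ and $u_j\le a^2h^2$. A firm fails to be typical with probability $O(a^{-m-3/2}+b+a^2b^m)$. For large $n$, a typical residual is at least $b/2$ and falls by at least $|s|b^2h^2/2$.

Choose $a$ large and then $b$ small. With probability as close to one as desired, half the firms are typical, and so $\Phi(s)\le\Phi(0)-cnh^4\eta$ for some $c>0$.

On the other hand, the coefficient of $s$ in (9) is a subgradient of $\Phi$ at zero, and it is $O_p(nh^2)$. Hence $\Phi(\hat\delta)\ge\Phi(0)-|\hat\delta|O_p(nh^2)$. It follows that $h^2\eta/|\hat\delta|=O_p(1)$. Since $\eta/h^2$ may vanish arbitrarily slowly, $h^4/|\hat\delta|=O_p(1)$. ∎

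### A.6. Proofs for Section 4

**Proof of Theorem 4.1.** The function $f+Q$ satisfies F+ with a larger constant, so $\tilde\delta$ is consistent by Theorem 3.1. The second half of the sample satisfies the exact identity

$$y_i^*=f^*(x_i)+\delta'z_i^*-u_i,\qquad f^*=f+Q+(\delta-\tilde\delta)'\hat\pi.$$

Since $\|(\delta-\tilde\delta)'\hat\pi\|_2=o_p(1)$, the function $f^*-Q/2$ is nondecreasing and concave with probability tending to one.

Condition on the first half. The conditional mean of $z^*$ is then $\pi-\hat\pi$, and $\|\pi-\hat\pi\|_2h^2=o_p(h^{m/2})$. Outside events of arbitrarily small probability, the assumptions of Theorems 3.1 and 3.2 hold with fixed constants. Those theorems allow the model to vary with $n$, which gives both conclusions. ∎

**Proof of the Corollary.** Under A1, with bounded responses and a regression function of Hölder order $\nu$, spline least squares attains sup-norm error $O_p((\log n/n)^{\nu/(2\nu+m)})$ (Chen and Christensen 2015).

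Let $\hat\pi$ be a function nearest to this estimate, in the sup norm, within the Hölder ball of order $\nu$ and radius $\log n$. For large $n$ this ball contains $\pi$, so the error at most doubles. The interpolation inequality $\|w\|_{C^2}\lesssim(\sup|w|)^{1-2/\nu}\|w\|_{C^\nu}^{2/\nu}$ then bounds $\|\hat\pi-\pi\|_2$ in probability by $n^{-(\nu-2)/(2\nu+m)}$ times a power of $\log n$. Finally,

$$\frac{\nu-2}{2\nu+m}>\frac{m-4}{2(m+2)}\iff12\nu>m^2+8.\qquad∎$$

### A.7. Proof of Theorem 5.1

Take $\delta_0=0$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)^m$ and equal to one on $[-\frac12,\frac12]^m$. Let $\theta_k$, $k\in\mathbb Z^m$, be independent with density $2(1-\theta)$ on $[0,1]$. Set

$$f_\theta(x)=f_0(x)+\gamma_1h^2\sum_k\theta_k\chi(x/h-k).$$

Compare the mixtures generated by $(f_\theta,0)$ and $(f_\theta-s'\pi,s)$, where $|s|=2cr_n$. For small fixed $\gamma_1$ and large $n$, all these frontiers are monotone, concave, and in the required neighborhood of $f_0$.

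Given the inputs and contexts, the outputs under the first mixture have a density $L$ that depends only on $X$. Under the second mixture they have the same density, translated by $(s'\zeta_i)_i$. We claim that

$$E\int\frac{(\partial_iL)^2}{L}\lesssim h^{-2}\quad\text{for each }i. \tag{12}$$

Take $i=1$, and choose $k$ with $\chi(x_1/h-k)=1$. Fisher information is convex, so we may condition on all coefficients other than $\theta_k$. It then suffices to bound the expected Fisher information of the conditional density of $y_1$ given $y_2,\dots,y_n$.

The posterior density of $\theta_k$ is proportional to $(1-\theta)e^{\psi(\theta)}$ on an interval $[\theta_*,1]$, where $\theta_*\le\theta_k$. By the condition on $\log q$, the oscillation of $\psi$ is at most

$$T=Ch^2\sum_{i\ge2}\chi(x_i/h-k)(1+u_i).$$

Given $x_1$, the variable $T$ is independent of $\theta_k$, and $E(e^{3T}\mid x_1)\le(1+Ch^{m+2})^n\lesssim1$.

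Let $p$ and $\bar P$ be the posterior density and survival function of $f_\theta(x_1)$. Direct integration when $\psi$ is constant, followed by comparison with that case, gives

$$\int\frac{p^2}{\bar P}\le\frac{4e^{3T}}{\gamma_1h^2(1-\theta_*)}.$$

The conditional density of $y_1$ is $w(y)=\int_y^\infty q(v-y\mid x_1)p(v)\,dv$, and

$$-w'(y)=q(0\mid x_1)p(y)+\int_y^\infty\partial_uq(v-y\mid x_1)p(v)\,dv.$$

On the support of $p$ we have $w\gtrsim\bar P$. Applying the Cauchy–Schwarz inequality to the last integral gives

$$\int\frac{(w')^2}w\lesssim\int\frac{p^2}{\bar P}+\int_0^\infty\frac{(\partial_uq)^2}q.$$

The second term is bounded. Since $\theta_*\le\theta_k$ and $E(1-\theta_k)^{-1}=2$, taking expectations proves (12).

By (12), $\sqrt L$ has a square-integrable weak gradient. The $\zeta_i$ are independent and centered given $X$. The squared Hellinger distance between the two mixtures is therefore at most

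$$E\int\Big(\sum_i(s'\zeta_i)\,\partial_i\sqrt L\Big)^2\lesssim\frac{n|s|^2}{h^2}=4c^2.$$

For small $c$, their total variation distance is at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two. Apply this to the test that selects whichever of $0$ and $s$ is nearer to $\bar\delta$. ∎
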